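# Local Moment Relaxations for Nonconvex Multistage Problems with Independent Local Disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider finite-horizon stochastic control problems whose reward is an average of terms, each involving boundedly many finite-valued controls and local disturbances. The local disturbances are independent, each control and local disturbance enters boundedly many terms, and no constraints couple the controls. A common signal with an arbitrary finite distribution is also allowed. Neither convexity nor weak coupling is assumed.

We study a penalized second-moment relaxation in which each control observes only the common signal and the disturbances within distance $d$. We prove that its value is at least that of the optimal centralized policy, less $\epsilon$, for a radius $d$ independent of the network size and the horizon. Rounding gives a decentralized policy with the worst-case guarantee that semidefinite programming gives for deterministic problems, such as the factor 0.878 for two-variable parity rewards.

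For fixed $\epsilon$, the running time is polynomial, provided the scenarios of the common signal are listed. The algorithm extends to controls that enter arbitrarily many terms. For that class its guarantee is optimal, assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The proof uses compactness and gives no explicit value of $d$.

## 1. Introduction

Dual Dynamic Programming (DDP) (Pereira and Pinto, 1991) solves convex multistage problems without discretizing the state. Hohmann, Warrington and Lygeros (2018) extended it to polynomial systems through moment relaxations, and observed that independent disturbances can be included at little additional cost. Their aim was to reach nonlinear systems too large for a grid. For such systems the relaxation order must stay fixed, and their analysis then bounds neither the relaxation gap nor the loss of the resulting policy.

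The available guarantees have other limitations. Globally convergent variants of DDP have iteration bounds exponential in the state dimension (Zhang and Sun, 2022; Leclère, 2026). Recursive sampling avoids this dependence for convex problems and for packing problems (Zhang and Jaillet, 2025; Cetin, Chen and Goldberg, 2025). Decentralized policies are known to be nearly optimal when optimal decisions depend weakly on distant data, as in linear-quadratic networks (Shin et al., 2023) or under correlation decay (Gamarnik, Goldberg and Weber, 2014). Nonconvex problems need not have this property (cf. Gamarnik and Sudan, 2017).

For deterministic problems with a finite library of reward terms, the situation is understood. A second-moment relaxation can be rounded up to its integrality gap (Raghavendra and Steurer, 2009), and doing better is hard under the Unique Games Conjecture (Khot, 2002; Raghavendra, 2008). A proof of that conjecture has recently been announced (OpenAI, 2026). Applied to a stochastic problem, however, this relaxation needs variables at every node of an exponentially large scenario tree.

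In this paper we show that the tree of the local disturbances can be replaced by lookup tables of bounded size. The tables are designed jointly by semidefinite programming and then used locally. The contributions are as follows.

- For bounded-degree problems with independent local disturbances, we prove that a relaxation of constant radius bounds the optimal centralized reward up to $\epsilon$ (Theorem 1).
- We obtain a polynomial-time algorithm whose guarantee against the optimal adaptive policy matches the optimal deterministic guarantee (Theorem 2). Here the controls may have unbounded degree.
- We apply these results to sparse networks of nonlinear storage devices with contractive dynamics.

The main step shows that a random quadratic form with suitable locality, if nonpositive on local policies, is asymptotically nonpositive on all bounded policies. Related results concern local algorithms for semidefinite programs on random graphs (Fan and Montanari, 2017) and the spectra of random signings (Mohanty, O'Donnell and Paredes, 2020). In our setting the bounded-degree graph is arbitrary and decisions are sequential.

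The proof adapts three ideas from operator algebras: the deformation and reflection argument of Popa (2007), a path decomposition in the manner of Haagerup (1979), and an elementary case of the noncommutative Stein inequality (Pisier and Xu, 1997). We prove the versions we need.

Section 2 states the problem, and Section 3 describes the algorithm. Section 4 proves the main results. Section 5 treats storage networks, and Section 6 concludes.

### 1.1. Notation and preliminaries

We write $[q]=\{1,\dots,q\}$, with $q\ge2$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

We use the following consequence of the bounded differences inequality (McDiarmid, 1989). Let $F_1,\dots,F_m$ be centered functions of independent variables. If changing variable $c$ changes each function by at most $\sigma_c$, then
$$
\mathbf E\max_k F_k\le\Big(\tfrac12\ln m\sum_c\sigma_c^2\Big)^{1/2}. \tag{1}
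$$

## 2. Problem statement and background

### 2.1. Finite horizon problem

Control $u_p\in[q]$ is chosen at stage $t(p)\le T$. Local disturbance $w_c\in[q]$ is revealed at stage $t(c)$. A common signal $y=(y_1,\dots,y_T)$ has finitely many scenarios and an arbitrary distribution. The observations of a stage precede its controls.

We write $\omega=(y,w)$, and $\mathbf E_t$ for expectation conditional on everything revealed up to stage $t$. A policy chooses each control as a function of the observations made so far. The optimal reward is
$$
V^*:=\max_{\text{policies}}\ \frac1N\sum_{e=1}^N\mathbf E\,l_e(u,\omega),\qquad 0\le l_e\le1. \tag{2}
$$
Variables occurring in no term are discarded. States have been eliminated from (2); see Section 5.

**Assumption 1.** The local disturbances are independent of each other and of $y$. Each term involves at most $\Delta$ controls and at most $\Delta$ local disturbances. Each local disturbance enters at most $\Delta$ terms.

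**Assumption 2.** Each control enters at most $\Delta$ terms.

Distances are measured in the graph joining each term to its controls and local disturbances.

### 2.2. The deterministic relaxation

Let $1,\phi_1,\dots,\phi_{q-1}$ be orthonormal for the uniform distribution on $[q]$. A *site* is a pair $i=(p,a)$ with $1\le a<q$. It inherits the stage and position of control $p$.

Let $\phi_e(u)$ be the vector consisting of $1$ and the numbers $\phi_a(u_p)$ for the sites of term $e$. A distribution $\mu$ on the controls of $e$ has moment matrix
$$
G_\mu=\sum_u\mu(u)\phi_e(u)\phi_e(u)^\top .
$$
Given a unit vector $v_0$ and a vector $v_i$ for each site, let $G_e(v)$ be the Gram matrix of $v_0$ and the vectors of $e$.

A deterministic instance $I$ is a weighted average of terms. Its *basic relaxation* maximizes the corresponding average of $\mu_e(l_e)$ subject to $G_e(v)=G_{\mu_e}$ for all $e$. Denote its value by $\mathrm{sdp}(I)$ and the true optimum by $\mathrm{opt}(I)$.

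Let $\Gamma$ be a finite library of reward functions that contains zero. Its integrality gap curve is
$$
S_\Gamma(c):=\inf\{\mathrm{opt}(I): I\text{ has terms in }\Gamma,\ \mathrm{sdp}(I)\ge c\}.
$$
We use two known results, valid for each fixed $\eta>0$.

- **Rounding** (Raghavendra and Steurer, 2009). An assignment of value at least $S_\Gamma(\mathrm{sdp}(I)-\eta)-\eta$ can be found in polynomial time.
- **Hardness** (Raghavendra, 2008). Under the Unique Games Conjecture, it is NP-hard to distinguish $\mathrm{opt}(I)\ge c-\eta$ from $\mathrm{opt}(I)\le S_\Gamma(c)+\eta$ whenever these cases are disjoint.

### 2.3. Why moments of the disturbance do not suffice

At fixed order, the stochastic relaxation of Hohmann et al. uses only moments of the disturbance up to some order $k$. Its bound therefore holds for every distribution with those moments, and can be very weak.

Take a $\Delta$-regular graph of girth greater than $k$. Give edge $e=\{p,p'\}$ the reward $(1+w_eu_pu_{p'})/2$, where all variables are signs and the $w_e$ are revealed first. For independent uniform $w_e$, inequality (1) gives
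$$
V^*\le\tfrac12+\sqrt{(\ln2)/\Delta}.
$$
Now let $w_e=z_pz_{p'}$ for independent uniform signs $z_p$. Any $k$ edges form a forest, so the moments up to order $k$ are unchanged, yet the reward $1$ is attainable. The relaxation must return $1$. A better method has to use more of the independence.

## 3. The local moment relaxation

A *relaxed policy of radius $d$* consists of a fixed unit vector $v_0$ and a random vector $v_i$ for each site. The vector $v_i$ may depend only on $y_1,\dots,y_{t(i)}$ and on the already revealed local disturbances within distance $d$ of $i$.

For a penalty $\Lambda>0$, define
$$
\rho_d:=\sup_{v,\mu}\ \frac1N\sum_e\mathbf E\Big[\mu_e(l_e)-\Lambda\|G_e(v)-G_{\mu_e}\|_F\Big]. \tag{3}
$$
Here $\mu_e$ may depend on $y$ and on the local disturbances within distance $d+1$ of $e$. The value $\rho_d$ is nondecreasing in $d$.

Problem (3) relaxes a deterministic instance $I_d$ whose variables are the entries of the controls' lookup tables. This instance has one term for each $e$ and each value of the data on which $\mu_e$ depends, weighted by its probability divided by $N$. Under Assumptions 1 and 2, and for fixed $d$, it has $O(N)$ variables and terms per scenario of $y$.

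After entries of probability zero are removed, the penalty bounds the Gram matrix of any solution with nonnegative value. Thus (3) is a semidefinite program that can be solved to fixed accuracy in polynomial time.

**Algorithm 1 (local moment policy).**

1. Form $I_d$ and solve (3).
2. Replace by zero each term of $I_d$ with $\|G_e(v)-G_{\mu_e}\|_F>1/\Lambda$. Call the result $I'$.
3. Apply the rounding algorithm of Section 2.2 to $I'$.
4. Use the assignment as the lookup tables of a policy.

The next lemma is a version of the robustness argument of Raghavendra and Steurer (2009).

**Lemma 1.** *For each $\kappa\in(0,1)$ there is $\Lambda=\Lambda(\kappa,q,\Delta)$ such that, if the solution in Step 1 has value $\rho$, then $\mathrm{sdp}(I')\ge\rho-2\kappa$.*

*Proof.* The discarded terms contribute negatively to (3). Hence the retained distributions have total weighted reward at least $\rho$.

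Let $G$ be the Gram matrix of $v_0$ and the vectors in retained terms. Put $G'=(1-\kappa)G+\kappa I$, and mix each $\mu_e$ with the uniform distribution in the same proportions. Then adjust its first moments and its mixed second moments to equal the corresponding entries of $G'$, leaving its other coefficients in the product basis unchanged.

This changes each probability by $O(1/\Lambda)$. For large $\Lambda$ the change is at most $\kappa q^{-\Delta}$, so the result is a distribution.

The diagonal block of a variable in the new moment matrix is determined by that variable's first moments. It is therefore the same in all terms containing the variable, and it differs from the block of $G'$ by $O(1/\Lambda)\le\kappa$ in norm. Substituting these blocks leaves $G'$ positive semidefinite. The resulting solution is feasible and loses at most $2\kappa$. ∎

## 4. Convergence properties

We show that $\rho_d\ge V^*-\epsilon$ for a radius independent of the problem size. Lemmas 2–4 concern random vectors that, given $\omega$, lie close to a subspace of dimension $o(N)$. Such vectors cannot detect additional local randomness. Lemma 5 shows that a profitable direction missed by all local policies must be of this kind. Lemma 6 uses these facts to exclude such directions.

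### 4.1. Sequences of problems

Fix a sequence of problems satisfying Assumptions 1 and 2 with the same $q$ and $\Delta$. Every object below is a sequence, whose index we suppress. "Bounded" means uniformly along the sequence, and $\lim$ is taken along a fixed free ultrafilter.

An *enlargement* adds variables $s_c$ with bounded alphabets, independent of each other and of $\omega$. Variable $s_c$ is revealed at stage $t(c)$. The operators $\mathbf E_t$ and $\mathbf E[\,\cdot\mid\omega]$ then commute.

An *array* is a random vector $z=(z_j)_{j\in J}$ with $|J|=O(N)$ and $\mathbf E|z|^2=O(N)$. Put
$$
\langle z,z'\rangle=\lim\frac1N\mathbf E\,z^\top z'.
$$
After identifying arrays at distance zero, we obtain a Hilbert space, the ultraproduct. We use the following terms.

- An array is *tame* if it is a norm limit of arrays with bounded entries.
- A *field* is an array indexed by sites, with $z_i$ known at stage $t(i)$. The orthogonal projection onto fields is $(\Pi z)_i=\mathbf E_{t(i)}z_i$.
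- A family of random variables located in the graph is *local* if it is bounded and each member depends only on $y$ and on the variables within a bounded distance.

Local fields may also be vector-valued, in which case products of entries are inner products.

An *interaction* is a random symmetric matrix $M$ indexed by sites, with bounded entries that vanish unless the two sites share a term. We require its array of entries to be a norm limit of local arrays. Then $\mathcal M=\Pi M$ is a bounded self-adjoint operator on fields, and it preserves tameness.

The local approximations of $M$ can be chosen symmetric, with the same support and entry bound. Their operators converge to $\mathcal M$ on every bounded field, and hence on every tame field.

### 4.2. Thin arrays

In a given enlargement, let $K_z=\mathbf E[zz^\top\mid\omega]$. An array $\zeta$ is *diffuse* if $\mathbf E\|K_\zeta\|_F^2=O(N)$. An array is *thin* if it is tame and orthogonal to every diffuse array.

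**Lemma 2.** *The following operations preserve thinness:*

1. *multiplying the entries by bounded functions of $\omega$;*
2. *reindexing by a map with fibers of bounded size;*
3. *replacing $z_j$ by $\mathbf E_{t_j}z_j$, for any deterministic stages $t_j$.*

*Proof.* All three preserve tameness, so it suffices to show that their adjoints preserve diffuseness. The first two adjoints replace $K_\zeta$ by $BK_\zeta B^\top$, where $B=B(\omega)$ has bounded norm.

The third operation is self-adjoint. Let $\zeta'_j=\mathbf E_{t_j}\zeta_j$. If $t_j\le t_k$, then
$$
\mathbf E[\zeta'_j\zeta'_k\mid\omega]=\mathbf E_{t_k}\mathbf E[\zeta'_j\zeta_k\mid\omega].
$$
By symmetry, Jensen's inequality and $\|BC^\top\|_F^2\le\|BB^\top\|_F\|CC^\top\|_F$,
$$
\mathbf E\|K_{\zeta'}\|_F^2\le2\,\mathbf E\big\|\mathbf E[\zeta'\zeta^\top\mid\omega]\big\|_F^2
\le2\,\mathbf E\big[\|K_{\zeta'}\|_F\|K_\zeta\|_F\big].
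$$
The Cauchy–Schwarz inequality gives $\mathbf E\|K_{\zeta'}\|_F^2\le4\,\mathbf E\|K_\zeta\|_F^2$. ∎

Call a bounded array $\chi$ *sparse* if each entry is a function of boundedly many $s_c$, and each $s_c$ enters boundedly many entries. Products of arrays are taken entrywise.

**Lemma 3.** *Let $z,z'$ be thin and let $\chi$ be sparse. Then, as identities in the limit,*
$$
\big(\mathbf E_{t_j}[\chi_jz_j]\big)_j=\big(\mathbf E_{t_j}\chi_j\cdot\mathbf E_{t_j}z_j\big)_j, \tag{4}
$$
$$
\langle z',\chi z\rangle=\langle z',(\mathbf E\chi)z\rangle. \tag{5}
$$

*Proof.* For (4), put $\chi_j^\circ=\chi_j-\mathbf E_{t_j}\chi_j$. Let $a$ be any bounded array with $a_j$ known at stage $t_j$, and set $\zeta=a\chi^\circ$.

Suppose that $t_j\le t_k$ and that $\chi_j,\chi_k$ share no variable. Integrating over the variables of $\chi_k$ revealed after stage $t_k$ gives $\mathbf E[\zeta_j\zeta_k\mid\omega]=0$. Thus $K_\zeta$ has $O(N)$ nonzero entries, all bounded, and $\zeta$ is diffuse.

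It follows that $(\mathbf E_{t_j}[\chi_j^\circ z_j])_j$ is orthogonal to every such $a$. It is tame, so it is itself a limit of such arrays. It is therefore zero, which proves (4).

For (5), we may assume $\mathbf E\chi=0$. Fix $\delta>0$. Choose $L$ so that clipping the entries of $z$ to $[-L,L]$ gives an array $\bar z$ within $\delta$ of $z$.

For $R>0$, let $P(\omega)$ project onto the eigenvectors of $K_z$ with eigenvalue greater than $R$. Then $\mathbf E\operatorname{rank}P=O(N/R)$. The array $(I-P)z$ is diffuse, so
$$
\|(I-P)z\|^2=\langle z,(I-P)z\rangle=0 .
$$
Round $P\bar z$ to a $\delta\sqrt N$-net of the ball of radius $L\sqrt{|J|}$ in the range of $P$, and clip again. The result $\hat z$ is bounded by $L$ and lies within $4\delta$ of $z$. Given $\omega$, it takes at most $C^{\operatorname{rank}P}$ values, where $C$ does not depend on $R$. Construct $\hat z'$ in the same way.

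Apply (1), conditionally on $\omega$, to the sums $\sum_j\chi_jx_jx'_j$ and separately to their negatives, where $x,x'$ range over the possible values of $\hat z,\hat z'$. Sparsity makes the sum of squared differences $O(N)$. Hence
$$
|\langle z',\chi z\rangle|\le O(\delta)+C_\delta R^{-1/2}.
$$
Let $R\to\infty$ and then $\delta\to0$. ∎

**Lemma 4.** *Let $\xi(\omega,s)$ be a thin field and let $M(\omega,s)$ be an interaction. Adjoin an independent copy $\tilde s$ of $s$, revealed at the same stages, and let $\widetilde{\mathcal M}$ be the operator of $M(\omega,\tilde s)$. Then*
$$
\langle\xi,g(\mathcal M)\xi\rangle=\langle\xi,g(\widetilde{\mathcal M})\xi\rangle
$$
*for every continuous function $g$.*

*Proof.* By approximation, we may take $M$ local and $g(x)=x^k$. Each entry of $M$ is a sum of boundedly many products $m(\omega)\chi(s)$, where $\chi$ indicates a value of the nearby $s_c$.

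Expand the left side over paths $i_0,\dots,i_k$ and over these products. This gives $O(N)$ summands of the form
$$
\mathbf E\big[\xi_{i_0}\,m_1\chi_1\,\mathbf E_{t(i_1)}m_2\chi_2\cdots\mathbf E_{t(i_{k-1})}m_k\chi_k\,\xi_{i_k}\big],
$$
where each conditional expectation acts on everything to its right.

Index arrays by these summands and work from right to left. By Lemma 2 and (4), each partial expression is a sparse array times a thin array. A final application of (5) replaces the summands, without changing their normalized sum in the limit, by
$$
\mathbf E\big[\chi_1\mathbf E_{t(i_1)}\chi_2\cdots\chi_k\big]\;
\mathbf E\big[\xi_{i_0}m_1\mathbf E_{t(i_1)}m_2\cdots m_k\xi_{i_k}\big].
$$
With $\tilde s$ in place of $s$ in the operator, this factorization holds exactly, by independence. ∎

### 4.3. From local policies to all policies

We now consider interactions $M(\omega)$ with $\|M\|\le1$ that satisfy
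$$
\langle v,\mathcal Mv\rangle\le0\quad\text{for every vector-valued local field }v(\omega). \tag{6}
$$

**Lemma 5.** *Assume (6). Let $f$ be continuous and zero on $[-1,0]$. In any enlargement, $f(\mathcal M)z$ is thin for every tame field $z$.*

*Proof.* It suffices to show $f(\mathcal M)\Pi\zeta=0$ for diffuse $\zeta$. Removing the eigenspaces of $K_\zeta$ above $R$ changes $\zeta$ by $O(R^{-1/2})$ in norm. After scaling, we may therefore assume $K_\zeta\preceq I$.

Number the sites in order of stage, and let $P_r$ retain the sites numbered $r$ or higher. Put $A=I+\mathcal M\succeq0$ and $A_r=P_rAP_r$. Sort the paths in the expansion of $A^k$ by their smallest site $r$ and the last position $j$ at which they visit it. This gives
$$
A^k=\sum_r\sum_{j=0}^kA_r^j(P_r-P_{r+1})(AP_{r+1})^{k-j}.
$$

Let $\delta_r$ be the deterministic unit vector at site $r$, and define
$$
a_{r,j}=A_r^j\delta_r,\qquad b_{r,j}=(P_{r+1}A)^j\delta_r .
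$$
These depend on $\omega$ only. The operators defining them commute with multiplication by any variable known at stage $t(r)$. Consequently,
$$
\langle\Pi\zeta,A^k\Pi\zeta\rangle
=\sum_{j=0}^k\lim\frac1N\sum_r\mathbf E\Big[\mathbf E_{t(r)}(a_{r,j}^\top\zeta)\;\mathbf E_{t(r)}(b_{r,k-j}^\top\zeta)\Big]. \tag{7}
$$

We claim that, for every $j$,
$$
\lim\frac1N\sum_r\mathbf E|a_{r,j}|^2\le q\Delta,\qquad
\lim\frac1N\sum_r\mathbf E|b_{r,j}|^2\le q\Delta. \tag{8}
$$
Define a measure $\sigma$ on $[-1,1]$ by
$$
\int g\,d\sigma=\lim\frac1N\sum_r\mathbf E\,\delta_r^\top g(P_r\mathcal MP_r)\delta_r .
$$
Its mass is at most $q\Delta$, since there are at most $q\Delta N$ sites.

For a polynomial $g$, consider the vector-valued field whose $r$th coordinate is $g(P_r\mathcal MP_r)\delta_r$. Each site has only boundedly many nonzero coordinates. The field is therefore bounded, and it is the limit of the local fields obtained by approximating $M$. Condition (6) gives $\int xg(x)^2\,d\sigma\le0$.

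Since $g$ is arbitrary, $\sigma$ is supported on $[-1,0]$. Integrating $(1+x)^{2j}$ proves the first bound in (8). The second is immediate for $j=0$. For $j\ge1$ it follows in the same way, using $P_{r+1}\mathcal MP_{r+1}$ and the starting vectors $b_{r,1}=P_{r+1}\mathcal M\delta_r$, which satisfy $\mathbf E|b_{r,1}|^2\le1$.

For $a=a(\omega)$ we have $\mathbf E(a^\top\zeta)^2=\mathbf E\,a^\top K_\zeta a\le\mathbf E|a|^2$. Thus (7), (8) and the Cauchy–Schwarz inequality give
$$
\langle\Pi\zeta,(I+\mathcal M)^k\Pi\zeta\rangle\le(k+1)q\Delta\qquad\text{for all }k.
$$
Any spectral mass of $\Pi\zeta$ in $(0,1]$ would make the left side grow exponentially. Hence $f(\mathcal M)\Pi\zeta=0$. ∎

Let $\mathcal R_\theta$ average a function of $\omega$ over independent resampling of each $w_c$ with probability $1-e^{-\theta}$. These operators form a self-adjoint Markov semigroup.

**Lemma 6.** *Assume (6). Suppose also that $\|\mathcal R_\theta M-M\|\to0$ as $\theta\to0$, uniformly over scenarios and along the sequence. Then $\langle z,\mathcal Mz\rangle\le0$ for every tame field $z(\omega)$.*

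*Proof.* Suppose not. Then there are a bounded field $z$ and $\lambda>0$ with $g(\mathcal M)z\ne0$, where $g(x)=\max(x-\lambda,0)$. Let $f(x)=\max(x,0)$. Choose $m$ so large that averaging over resampling with probability $1/m$ changes $M$ by at most $\lambda/2$ in norm.

We replace $w$ by an independent copy in $2m$ small steps. Give each $c$ a uniform color $\gamma_c\in[m]$ and three copies of $w_c$. All are independent and are revealed at stage $t(c)$. For $k=0,\dots,2m$, define
$$
w_c^k=\begin{cases}
\text{the first copy},&k<2\gamma_c-1,\\
\text{the second copy},&k=2\gamma_c-1,\\
\text{the third copy},&k\ge2\gamma_c.
\end{cases}
$$
Let $\mathcal M_k$ be the operator of $M(y,w^k)$ on this common probability space.

For each $k$, the space is an enlargement of $(y,w^k)$, with $s_c$ consisting of the color and the two unused copies. Lemmas 4 and 5 apply to each of these descriptions.

Put $\xi_{-1}=z(y,w^0)$ and
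$$
\xi_k=\begin{cases}g(\mathcal M_k)\xi_{k-1},&k\text{ even},\\ f(\mathcal M_k)\xi_{k-1},&k\text{ odd}.\end{cases}
$$
By Lemma 5, $\xi_k$ is thin relative to $(y,w^k)$. We know that $\xi_0\ne0$, and we show by induction that $\xi_k\ne0$ for all even $k$.

Let $k<2m$ be even with $\xi_k\ne0$. The spectral measure of $\xi_k$ for $\mathcal M_k$ is supported on $[\lambda,1]$. Moreover, $w^{k+1}$ resamples each coordinate of $w^k$ with probability $1/m$. Lemma 4 allows us to make this resampling independent of $\xi_k$, so
$$
\langle\xi_k,\mathcal M_{k+1}\xi_k\rangle\ge\tfrac\lambda2\|\xi_k\|^2>0.
$$
Since $f(x)\ge x$,
$$
0<\langle\xi_{k+1},\xi_k\rangle=\langle g(\mathcal M_k)\xi_{k+1},\xi_{k-1}\rangle .
$$
In particular, $g(\mathcal M_k)\xi_{k+1}\ne0$.

Now regard the space as an enlargement of $(y,w^{k+1})$. Exchanging the two unused copies interchanges $w^k$ and $w^{k+2}$. By Lemma 4, we may evaluate both operators with a fresh copy $\tilde s$. The exchange in $\tilde s$ preserves the distribution and the information at each stage, and it fixes $\xi_{k+1}$. Therefore
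$$
\|\xi_{k+2}\|=\|g(\mathcal M_{k+2})\xi_{k+1}\|=\|g(\mathcal M_k)\xi_{k+1}\|>0,
$$
which completes the induction.

We conclude that $\langle\xi_{2m},\mathcal M_{2m}\xi_{2m}\rangle>0$. In the construction of $\xi_{2m}$, approximate $f$ and $g$ by polynomials and $M$ by a local interaction. This gives a bounded field $v$ with $\langle v,\mathcal M_{2m}v\rangle>0$.

The initial field $\xi_{-1}$ does not depend on the third copies $w^{2m}$. Multiplication by local entries and conditional expectation introduce dependence on them only within a bounded distance. Thus $v$ is local as a function of $(y,w^{2m})$.

Regard $v_i$ as a vector in the $L^2$ space of the colors and the first two copies. These variables are independent of $(y,w^{2m})$. We obtain a vector-valued local field that violates (6). ∎

### 4.4. Main results

**Theorem 1.** *For all $q,\Delta,\Lambda$ and $\epsilon>0$ there is a radius $d$ such that every problem satisfying Assumptions 1 and 2 has*
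$$
\rho_d\ge V^*-\epsilon .
$$
*The radius does not depend on $N$, the horizon, the rewards, the distributions or the order of observations.*

*Proof.* Suppose not. For every $n$, choose a problem with $\rho_n<V^*-\epsilon$. Along this sequence, put $\bar\rho=\lim V^*-\epsilon$. Then $\lim\rho_d\le\bar\rho$ for every fixed $d$.

*Step 1: a multiplier valid for all radii.* For a symmetric matrix $Z_e$, let
$$
\psi_e(Z_e,\omega)=\max_u\big[l_e(u,\omega)-\phi_e(u)^\top Z_e\phi_e(u)\big].
$$
For a random family $Z=(Z_e)$, define
$$
\mathcal L(Z,v)=\frac1N\sum_e\mathbf E\big[\psi_e(Z_e,\omega)+\operatorname{tr}(Z_eG_e(v))\big].
$$
Write the penalty in (3) as a minimum over $\|Z_e\|_F\le\Lambda$. In each problem these multipliers form a compact convex set, the Gram matrices form a convex set, and the objective is affine on each side. The minimax theorem gives a local multiplier $Z^d$ such that $\mathcal L(Z^d,v)\le\rho_d$ for all relaxed policies of radius $d$.

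In the ultraproduct, take the closure of the local multipliers with $\|Z_e\|_F\le\Lambda$. Let $\mathcal Z_d$ consist of its elements satisfying $\lim\mathcal L(Z,v)\le\bar\rho$ for all bounded relaxed policies of radius $d$.

These sets are nonempty, bounded, closed, convex and decreasing in $d$. By weak compactness they have a common element $Z$. Projecting each $Z_e$ onto the ball gives a representative with $\|Z_e\|_F\le\Lambda$.

*Step 2: smoothing.* Let $\tau=\epsilon/(2\Delta)$ and
$$
\bar Z=\frac1\tau\int_0^\tau\mathcal R_\theta Z\,d\theta .
$$
This is again a limit of local multipliers. The semigroup property gives
$$
\|\mathcal R_\theta\bar Z_e-\bar Z_e\|_F\le2\Lambda\theta/\tau. \tag{9}
$$

Write $\bar Z(\omega)=\mathbf E[Z(\omega')\mid\omega]$, where $\omega'$ is the resampled scenario. The pair $(\omega,\omega')$ is exchangeable. With probability at least $1-\Delta\tau$, no disturbance of term $e$ is resampled. Convexity of $\psi_e$ therefore gives
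$$
\mathbf E\psi_e(\bar Z_e,\omega)\le\mathbf E\psi_e(Z_e,\omega)+\Delta\tau .
$$
For a local relaxed policy $v$, regard $v(\omega')$ as a vector in the $L^2$ space of the resampling variables. This defines a local relaxed policy whose Gram matrices are the corresponding averages of those of $v$. Hence
$$
\lim\mathcal L(\bar Z,v)\le\bar\rho+\epsilon/2\quad\text{for every local relaxed policy }v. \tag{10}
$$

*Step 3: comparison with the optimal policy.* Sum the matrices $\bar Z_e$. Let $M$ be the block indexed by sites, and let $b$ be the column coupling the sites to $v_0$. For a scalar field $z$, the relaxed policy $v_i=z_iv_0$ has
$$
Q(z):=\lim\mathcal L(\bar Z,v)=c_0+2\langle\Pi b,z\rangle+\langle z,\mathcal Mz\rangle ,
$$
where $c_0$ is a constant.

In (10), take the site vectors orthogonal to $v_0$ and multiply them by an arbitrarily large constant. This proves (6). After scaling $M$, inequality (9) and Lemma 6 show that $\mathcal M$ is nonpositive on tame fields.

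Let $\mathbb H_0$ be the closure of the scalar local fields. Conditional expectations preserve locality, by independence. Thus $\mathbb H_0$ contains $\Pi b$ and is invariant under $\mathcal M$.

Let $u^*$ be an optimal policy and set $z_{(p,a)}=\phi_a(u_p^*)$. The definition of $\psi_e$ gives $Q(z)\ge\lim V^*$. If $z_0$ is the orthogonal projection of $z$ onto $\mathbb H_0$, then
$$
\lim V^*\le Q(z)=Q(z_0)+\langle z-z_0,\mathcal M(z-z_0)\rangle\le\bar\rho+\epsilon/2 .
$$
This contradicts $\bar\rho=\lim V^*-\epsilon$. ∎

Theorem 1 does not assert that some decentralized policy is nearly optimal. It asserts that the relaxation of the decentralized problem nearly dominates the centralized optimum, and this is enough for rounding.

**Theorem 2.** *Fix $q$, $\Delta$, a finite library $\Gamma$ containing zero, and $\epsilon>0$. Consider problems satisfying Assumption 1 with $l_e(\cdot,\omega)\in\Gamma$ for all $e$ and $\omega$. Suppose the data are rational and the scenarios of $y$ are listed in the input. A randomized polynomial-time algorithm returns a policy with expected reward at least*
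$$
S_\Gamma(V^*-\epsilon)-\epsilon .
$$
*Each control observes only the common signal and boundedly many local disturbances. If Assumption 2 also holds, these lie within a bounded distance of the control.*

*Proof.* First suppose Assumption 2 holds. Choose $\Lambda$ by Lemma 1 with $\kappa=\epsilon/8$, and then choose $d$ by Theorem 1 with tolerance $\epsilon/4$. Solving (3) to accuracy $\epsilon/4$ gives $\mathrm{sdp}(I')\ge V^*-3\epsilon/4$. Round with $\eta=\epsilon/4$. The discarded rewards are nonnegative and $S_\Gamma$ is nondecreasing, so the claim follows.

To remove Assumption 2, we use the degree reduction of Trevisan (2001). Replace a control occurring in $k$ terms by $k$ copies with the same stage. Replace each term by $K$ terms, each using independently and uniformly chosen copies of its controls.

Fix $\omega$ and an assignment to the copies. The mean of the new objective over this construction equals the expected original reward when each control follows an independent random copy. There are at most $q^{\Delta N}$ assignments. By (1), the expected maximum absolute deviation from this mean is at most $\sqrt{\Delta\ln q/K}$.

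Replace by zero all terms containing a copy that occurs more than $K^2$ times. By Markov's inequality, their expected fraction is at most $2\Delta/K$. With probability at least $1-\sqrt{2\Delta/K}$, the new optimal reward is therefore at least $V^*-\sqrt{2\Delta/K}$.

The new problem satisfies both assumptions with $K^2\Delta$ in place of $\Delta$. Apply the first case with tolerance $\epsilon/2$, and let each original control follow a random copy. A sufficiently large constant $K$ gives the result. ∎

Problems without disturbances satisfy Assumption 1, with weights approximated by repeating terms. The hardness result in Section 2.2 thus shows that $S_\Gamma$ cannot be improved in Theorem 2, assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. This remains true for algorithms allowed to return centralized policies.

## 5. Application to storage networks

Consider $n$ devices on a graph of bounded degree, with a given initial state and dynamics
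$$
x_{p,t+1}=f_{p,t}(x_t,u_t,w_t,y_t)\in[0,1].
$$
Assume that $f_{p,t}$ and the stage reward $l_{p,t}\in[0,1]$ depend only on $y_t$ and on the variables of device $p$ and its neighbors. Controls and local disturbances take at most $q$ values. The local disturbances are independent across devices and stages, and independent of $y$. Every control sequence is admissible.

Suppose that, in the maximum norm on states, the dynamics have Lipschitz constant $\beta<1$ and the rewards have Lipschitz constant $L$. This includes leaky storage with state-dependent efficiency, provided the leakage makes the update contractive.

Evaluate each reward after restarting the dynamics from zero $H$ stages earlier, using the true initial state during the first $H$ stages. This changes the reward by at most $L\beta^H$ for every control sequence. The truncated problem has the form (2) with $N=nT$, and it satisfies Assumptions 1 and 2 with $\Delta$ depending only on $H$ and the degree.

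For suitable $H$ and $d$, independent of $n$ and $T$, the number $\rho_d+\epsilon$ therefore bounds the optimal reward per device and stage. After the truncated rewards are rounded to a finite grid, Theorem 2 applies with any fixed library containing them. The policy uses the common signal and a bounded window of nearby disturbances.

The size of the guarantee depends on the library. For on/off controls, written as signs, consider terms
$$
l_e=a_e(\omega)\,\frac{1+\sigma_e(\omega)u_pu_{p'}}2,\qquad a_e\in[0,1],\quad\sigma_e\in\{-1,1\}.
$$
These reward agreement or disagreement between two decisions, possibly far apart in time. Goemans and Williamson (1995) give $S_\Gamma(c)\ge0.878\,c$ for finite libraries of such terms. Under Assumption 1, Theorem 2 then yields a policy with reward at least $0.878\,V^*-\epsilon$. This includes the example of Section 2.3.

## 6. Conclusion and Future Work

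For sparse problems with independent local disturbances, a moment relaxation of fixed size per reward term and common scenario suffices for every network size and horizon. Its rounding gives decentralized policies with the same worst-case guarantee as the basic deterministic relaxation.

Three restrictions remain. The proof gives no explicit radius, so the result is a complexity guarantee and does not yet give a practical table size. Disturbances that enter many terms must be treated as part of the common signal, whose scenario tree is enumerated. Finally, hard constraints coupling the controls, such as a shared energy balance, are not covered.
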